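# Separating Spillovers from Time Trends Using Uneven Roll-outs

Claude

*Autonomous unpublished manuscript*

**Abstract.** During a roll-out, the outcomes of untreated units move for two reasons: time passes, and more of their neighbors are treated. When the interference network is unknown, average outcomes cannot tell these apart. We ask which roll-out schedules make the separation possible. In a linear interference model with unit and period fixed effects, Gaussian noise, and an unknown network of degree at most $d$, we determine the minimax rate for the total treatment effect under every schedule that keeps a holdout. Only two rates occur, $N^{-1/2}$ and $(\log\log N/\log N)^2$, and the boundary is an algebraic invariant of the wave sizes. An even roll-out attains the first rate if and only if it has at least $d+1$ waves. A roll-out whose waves double in size attains it if and only if it has at least $\log_2(d+2)$ waves. No schedule attains it with fewer than $(1-o(1))\log d/\log\log d$ waves.

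## 1 Introduction

Online platforms release a new feature in waves, and they use the resulting data to predict the effect of a full launch. On a marketplace or a social network, this effect includes spillovers between participants. A comparison of treated and untreated units misses them, because both groups have treated neighbors.

Boyarsky, Namkoong and Pouget-Abadie (2023) proposed using the roll-out itself to learn about interference. They select one of several candidate networks and then estimate the total treatment effect (TTE) by regression, allowing unit and period fixed effects. Their identification results require a correctly specified network. They also compare even and uneven schedules by simulation, and they report that fixed effects make spillovers harder to recognize.

Suppose now that no candidate network is right. Without period effects this does no harm, since the change in the average outcome reveals the TTE. With period effects, the average spillover can be moved into the time trend without changing any expected group mean. This leads to our question: *if both the network and the time trend are unknown, does the roll-out schedule affect what can be learned?*

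We show that the schedule decides between a parametric rate and a logarithmic one. To each schedule we attach an integer $m$, its *resolution*. The TTE can be estimated at rate $N^{-1/2}$ on networks of degree at most $m-2$. With one more neighbor per unit, the minimax rate becomes $(\log\log N/\log N)^2$. An even roll-out with $T$ waves has resolution $T+1$, the smallest possible. A doubling roll-out has resolution $2^T$. Thus five equal waves handle four neighbors per unit, while five doubling waves handle thirty.

The gain comes from combining waves. Adding a unit's outcome changes over any set of periods reproduces an experiment that treats only those waves. A roll-out therefore contains one experiment for each *subset sum* of its wave sizes, and equal waves make most of these sums coincide.

Section 2 gives the model. Section 3 states the main theorem and compares schedules. Section 4 develops the estimator and the lower bound, and Section 5 discusses their use. Proofs are in the appendix.

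### Related work

Yu et al. (2022) estimate the TTE on an unknown network from baseline outcomes. Cortez, Eichhorn and Yu (2022) and Cortez-Rodriguez, Eichhorn and Yu (2025) extend this to low-order interactions by interpolating mean outcomes along a roll-out. These methods exclude an unrestricted time trend. We borrow their idea of interpolating in the treated fraction, and apply it to higher moments and to subset sums.

When a trend is allowed, existing work offers tests for interference (Han et al., 2023; Boot and Juodis, 2026) or conclusions under restrictions on the spillovers (Wei, 2026). Shirani and Bayati (2025) show that strong trends can undermine network-free identification. Watson et al. (2026) prove that under global exposure, period effects absorb the level of the spillover for every roll-out sequence. Our results show that on sparse networks the sequence matters a great deal. Xiong et al. (2024) optimize schedules without interference, where the schedule affects the variance but not the rate. We know of no earlier result relating the schedule to the rate under an unknown network and trend.

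Learning about unobserved interactions from dispersion is an old idea; see Graham (2008) for peer effects and Sigworth (1980) for ion channels. With one wave, our problem is close to the one-sided contamination model of Carpentier et al. (2021), and our logarithmic-rate estimator adapts their Chebyshev test. We also use denoised moments (Wu and Yang, 2020) and moment-matching lower bounds (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). The new difficulty is to match all joint moments across periods while giving each unit only $d$ neighbors.

The resolution is defined through relations among weighted power sums, which have been studied in algebra (Brookner et al., 2016; Berele and Catoiu, 2024). Its finiteness is a theorem of Berele (2025).

## 2 Setting

We observe $N$ units in periods $t=0,1,\dots,T$. A *schedule* is a vector $p=(p_1,\dots,p_T)$ of positive numbers with $p_0:=1-\sum_{t=1}^Tp_t>0$.

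**Definition 1 (Completely randomized roll-out).** The units are split uniformly at random into groups $0,\dots,T$ of fixed sizes $n_t$, where $|n_t-Np_t|\le1$. Write $W_i$ for the group of unit $i$. Its treatment in period $t$ is $Z_i^t=\mathbf 1\{1\le W_i\le t\}$. Groups $1,\dots,T$ are the *waves*, and $H=\{i:W_i=0\}$ is the *holdout*.

Outcomes follow the linear model
$$
Y_i^t=\alpha_i+\gamma_t+\tau_iZ_i^t+\sum_{j}A_{ij}Z_j^t+\epsilon_{i,t},\qquad A_{ii}=0. \tag{1}
$$
All of $\alpha,\gamma,\tau,A$ are unknown, and $\alpha,\gamma$ are unrestricted. The estimand is
$$
\mathrm{TTE}=\frac1N\sum_i\tau_i+\eta,\qquad \eta:=\frac1N\sum_{i,j}A_{ij}.
$$
We summarize the network by the polynomial
$$
\Phi_A(x)=\frac1N\sum_i\prod_j(1+A_{ij}x),\qquad\text{so that }\Phi_A'(0)=\eta .
$$

**Assumption 1 (Noise).** The $\epsilon_{i,t}$ are i.i.d. $N(0,\sigma^2)$ and independent of the assignment, with $\sigma>0$ known.

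**Assumption 2 (Sparse network).**

1. Each row of $A$ is nonnegative, sums to at most $1$, and has at most $d$ nonzero entries. Also $|\tau_i|\le1$.
2. If $o_j$ is the number of nonzero entries in column $j$, then $\sum_jo_j^2\le LN$.
3. The leading coefficient of $\Phi_A$ is at least $\kappa$.

Part 1 says that spillovers share a known sign; the bound $1$ fixes the scale. Part 3 holds for some $\kappa>0$ if a fixed fraction of units attain the maximum degree with weights bounded away from zero. That degree may be any unknown number in $\{0,\dots,d\}$. Section 4.4 relaxes the sign condition, part 3, and the noise assumption.

**Example 1 (Linear-in-means).** If each unit responds to the treated share of its $d$ neighbors, then $\Phi_A(x)=(1+x/d)^d$, with leading coefficient $d^{-d}$.

We fix $d\ge1$, $L\ge40d^2$ and $0<\kappa\le d^{-d}/2$. These ranges only ensure that the class is large enough for the lower bound. The minimax risk is
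$$
R_N(p,d)=\inf_{\widehat{\mathrm{TTE}}}\ \sup_{\alpha,\gamma,\tau,A}\ \mathbb E\big|\widehat{\mathrm{TTE}}-\mathrm{TTE}\big|,
$$
where estimators see the assignment and all outcomes. Throughout, $N\to\infty$. Constants $C$, and those implicit in $\asymp$ and $O(\cdot)$, may depend on $(p,d,\sigma,L,\kappa)$.

## 3 Schedule Selection

### 3.1 The Resolution of a Roll-out

For $u\in\mathbb R^T$, define the weighted power sums $Q_r(u)=\sum_{t=1}^Tp_tu_t^r$. For an integer partition $\lambda$, put $Q_\lambda=\prod_lQ_{\lambda_l}$.

**Definition 2 (Resolution).** The resolution $m(p)$ is the least $m\ge1$ for which there are constants $c_\lambda$ with
$$
Q_1^m=\sum_{\lambda\vdash m,\ \lambda\ne(1^m)}c_\lambda Q_\lambda \tag{2}
$$
as polynomials in $u$.

Always $m(p)\ge2$. The resolution can be computed by linear algebra, and it depends only on the ratios of the wave sizes.

**Theorem 1.** *Under Assumptions 1 and 2, for every schedule $p$ and every $d\ge1$,*
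$$
R_N(p,d)\asymp
\begin{cases}
N^{-1/2}, & d\le m(p)-2,\\[4pt]
\left(\dfrac{\log\log N}{\log N}\right)^2, & d\ge m(p)-1 .
\end{cases}
$$

### 3.2 Even vs. Uneven Roll-outs

Let $\mathcal S(p)=\{\sum_{t\in S}p_t:S\subseteq[T]\}$ be the set of subset sums, including $0$.

**Proposition 1.** *Every schedule satisfies $|\mathcal S(p)|\le m(p)\le\lfloor e\,T!\rfloor$. If $p_t=hk_t$ for positive integers $k_t$ with sum $M$, then also $m(p)\le M+1$.*

The factorial bound comes from the induction of Berele (2025). We include a short version of his argument for completeness.

**Corollary 1.**

1. *An even roll-out attains the rate $N^{-1/2}$ if and only if $T\ge d+1$. Every other schedule with $T$ waves has strictly larger resolution.*
2. *Let $p_t=hk_t$, with positive integers $k_t\le1+\sum_{s<t}k_s$. The rate $N^{-1/2}$ is attained if and only if $\sum_tk_t\ge d+1$. For the doubling roll-out $k_t=2^{t-1}$, the condition is $T\ge\log_2(d+2)$.*
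3. *Every schedule attaining the rate $N^{-1/2}$ has $e\,T!\ge d+2$. Hence $T\ge(1-o(1))\log d/\log\log d$ as $d\to\infty$.*

Each schedule below treats half the population in five waves. The first two are those simulated by Boyarsky et al. (2023).

| Wave sizes (%) | Subset sums | Largest $d$ with rate $N^{-1/2}$ |
|---|---|---|
| $10,10,10,10,10$ | 6 | exactly 4 |
| $1,9,10,15,15$ | 21 | at least 19 |
| $\frac{50}{31}(1,2,4,8,16)$ | 32 | exactly 30 |

## 4 Identification and Estimation

### 4.1 Identification without the Network

Let $e_1,\dots,e_T$ be the standard basis of $\mathbb R^T$, and let $e_0=0$. The increments $D_i=(Y_i^t-Y_i^{t-1})_{t=1}^T$ satisfy
$$
D_i=\delta+\tau_ie_{W_i}+X_i+\xi_i,\qquad X_i=\sum_jA_{ij}e_{W_j},
$$
where $\delta$ and $\xi_i$ are the increments of $\gamma$ and $\epsilon_i$. The holdout mean $\bar D=n_0^{-1}\sum_{i\in H}D_i$ estimates $\delta+\eta p$. It cannot distinguish $(\delta,\eta)$ from $(\delta+cp,\eta-c)$, so we turn to higher moments.

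For $a\in\mathbb R^d$, let $X(a)=\sum_{j=1}^da_je_{V_j}$, where the $V_j$ are i.i.d. with $\mathbb P(V_j=t)=p_t$ for $0\le t\le T$. This is the large-population version of $X_i$. We write $[x^k]$ for the coefficient of $x^k$.

**Lemma 1.** *For each $1\le k<m(p)$ there is a homogeneous polynomial $g_k$ of degree $k$ such that, for all $a$ and $c$,*
$$
\mathbb E\,g_k\big(X(a)+cp\big)=[x^k]\ e^{cx}\prod_{j}(1+a_jx).
$$
*If $S_0,\dots,S_k\subseteq[T]$ have distinct sums $s_j=\sum_{t\in S_j}p_t$, one may take*
$$
g_k(y)=\frac1{k!}\sum_{j=0}^k\frac{\big(\sum_{t\in S_j}y_t\big)^k}{\prod_{l\ne j}(s_j-s_l)} . \tag{3}
$$

To interpret (3), consider an experiment that treats a fraction $s$ of the units. Every moment of the spillover from $d$ neighbors is a polynomial in $s$ of degree at most $d$. Adding a trend $cs$ creates a term of degree $d+1$, which $d+2$ distinct values of $s$ can detect.

**Example 2 (Two waves, two neighbors).** For $p=(h,2h)$, formula (3) gives
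$$
g_3(y)=\frac{(y_1+y_2)^3+3y_1^3-3y_2^3}{36h^3},\qquad
\mathbb E\,g_3(X(a)+cp)=a_1a_2c+\frac{a_1+a_2}2c^2+\frac{c^3}6 .
$$
This moment vanishes at $c=0$ for all weights, and it is positive when $c>0$ and $a\ge0$. For $p=(h,h)$ we have $Q_1^3=3hQ_1Q_2-2h^2Q_3$, and the rate is logarithmic.

For a polynomial $\Phi$, define $b_k(\Phi)=[x^k]\,e^{-\Phi'(0)x}\Phi(x)$. By Lemma 1 with $c=-\eta$, the centered increments reveal $b_k(\Phi_A)$ for $k<m(p)$. The first $d+1$ of these numbers determine $\eta$. To state this, let $\mathcal P$ be the compact set of polynomials with degree at most $d$, constant term $1$, coefficients in $[0,1]$, and leading coefficient at least $\kappa$. It contains $\Phi_A$.

**Lemma 2.** *For all $\Phi,\Psi\in\mathcal P$,*
$$
|\Phi'(0)-\Psi'(0)|\le C\max_{k\le d+1}|b_k(\Phi)-b_k(\Psi)|.
$$

### 4.2 Estimation of the Total Treatment Effect

Let $\xi$ have the law of $\xi_i$. For a polynomial $g$, put $\tilde g(y)=\mathbb E\,g(y+\sqrt{-1}\,\xi)$. This real polynomial removes the Gaussian noise, in the sense that $\mathbb E\,\tilde g(y+\xi)=g(y)$. When $d\le m(p)-2$, the estimator has three steps.

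1. Compute $\hat b_k=n_0^{-1}\sum_{i\in H}\tilde g_k(D_i-\bar D)$ for $k=1,\dots,d+1$.
2. Choose $\hat\Phi\in\mathcal P$ minimizing $\max_k|b_k(\hat\Phi)-\hat b_k|$, and set $\hat\eta=\hat\Phi'(0)$.
3. Return $\hat\tau+\hat\eta$, where $\hat\tau$ is the difference-in-differences estimate
$$
\hat\tau=\frac1{1-p_0}\sum_{t=1}^T\Big(\frac1N\sum_iD_{it}-\bar D_t\Big).
$$

### 4.3 Networks beyond the Resolution

A small trend in direction $p$ acts like one extra neighbor with a small weight. When $d=m(p)-1$, relation (2) lets us absorb this neighbor into the existing $d$. The next lemma bounds the cost of doing so.

Let $\Delta=\{a\in[0,\infty)^d:\sum_ja_j\le1\}$, let $\|\cdot\|_\Delta$ be the supremum norm on $\Delta$, and write $F_g(a)=\mathbb E\,g(X(a))$.

**Lemma 3.** *Let $K\ge1$, and suppose that $d=m(p)-1$ or $K\le d$. There is $C_0\ge1$, depending only on $(p,d)$, such that every polynomial $g$ of degree at most $K$ satisfies*
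$$
\|F_{p\cdot\nabla g}\|_\Delta\le C_0K^2\|F_g\|_\Delta .
$$

Relation (2) has coefficients of both signs. We next convert it into two probability distributions over the weights.

**Lemma 4.** *Under the conditions of Lemma 3, let $c=(10C_0K^2)^{-1}$. There are finitely supported probability measures $\nu,\nu'$ on $\Delta$, each with mass at least $3/4$ at $a^*=(1/d,\dots,1/d)$, such that*
$$
\mathbb E_{a\sim\nu}\,g(X(a)+cp)=\mathbb E_{a\sim\nu'}\,g(X(a))\qquad\text{whenever }\deg g\le K .
$$

Gaussian noise makes these two populations indistinguishable once $K$ is a large enough multiple of $\log N/\log\log N$. Their TTEs differ by $c\asymp K^{-2}$. In both, most units follow the linear-in-means model exactly.

### 4.4 Limitations and Extensions

**Proposition 2.**

1. *If part 3 of Assumption 2 is dropped, the risk is $O(N^{-1/(2d+2)})$ for $d\le m(p)-2$ and keeps its logarithmic rate otherwise.*
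2. *Allow $A$ to have entries of either sign, with $\sum_j|A_{ij}|\le1$ and the leading coefficient of $\Phi_A$ at least $\kappa$ in absolute value. Then the risk is $O(N^{-1/2})$ if $2d+2\le m(p)$.*
3. *Let the noise be i.i.d. with an unknown law having $2d+2$ finite moments, and suppose three baseline periods are observed. If $d\le m(p)-2$, the TTE can be estimated with error $O_P(N^{-1/2})$.*

Unknown signs therefore cost a doubling roll-out at most one extra wave. Some restriction on the noise is needed, however, as two-valued outcomes show.

**Proposition 3.** *Replace Assumption 1 by the following: given the assignment, the $Y_i^t\in\{-2,2\}$ are independent, with means given by (1) without its noise term. If $T\le d$, the minimax risk is bounded away from zero for every schedule.*

## 5 Discussion

### 5.1 Practical Considerations

Our estimator needs no candidate network. It can therefore serve as a check on the model selected by the Leave-One-Period-Out procedure of Boyarsky et al. (2023). Repeated measurement cannot replace a better schedule: the proof of the lower bound still applies if every period is measured a fixed number of times.

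The results concern rates for fixed $(p,d)$. The estimator uses moments of order $d+1$, its constants grow quickly with $d$, and we have not studied its finite-sample accuracy. Nearly equal subset sums also inflate the weights in (3). This favors the doubling schedule, whose subset sums are equally spaced, over a slightly perturbed even one. Finally, combining waves relies on spillovers being additive and constant over time.

### 5.2 Future Directions

The thresholds for even and doubling roll-outs are exact. We have shown that doubling is optimal among all schedules only up to a factor of order $\log\log d$. Berele and Catoiu (2024) conjecture that (2) holds with $m=\prod_l(r_l+1)\le2^T$, where the $r_l$ are the multiplicities of the distinct wave sizes; see Berele (2025). By Theorem 1, their conjecture would make doubling exactly optimal. It also remains open whether unknown signs move the threshold.

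## Appendix A. Bounds on the Resolution

### A.1 Proof of Proposition 1

**Subset sums.** Evaluate (2) at the indicator vector of $S\subseteq[T]$. Every $Q_r$ then equals $s=\sum_{t\in S}p_t$, so $Q_\lambda=s^{\ell(\lambda)}$, where $\ell(\lambda)$ is the number of parts. The monic degree-$m$ polynomial $s^m-\sum_\lambda c_\lambda s^{\ell(\lambda)}$ thus vanishes on $\mathcal S(p)$. Hence $m\ge|\mathcal S(p)|$.

**Integer ratios.** Here $Q_r/h$ is the ordinary $r$th power sum of $M$ variables, in which $u_t$ is repeated $k_t$ times. The elementary symmetric polynomial of degree $M+1$ in these variables is zero. By Newton's identities, its expansion in power sums contains $(Q_1/h)^{M+1}$ with coefficient $1/(M+1)!$. This gives (2) with $m=M+1$.

**Arbitrary schedules.** Let $\mathcal T$ be the set of sequences $\omega=(t_1,\dots,t_k)$ of distinct elements of $[T]$, including the empty sequence. Then $|\mathcal T|=\sum_{k=0}^TT!/(T-k)!=\lfloor e\,T!\rfloor$. Write $\omega_{<l}=(t_1,\dots,t_{l-1})$. Every map $\chi:\mathcal T\to[T]$ satisfies
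$$
\prod_{\omega=(t_1,\dots,t_k)\in\mathcal T}\Big(p_{\chi(\omega)}-\sum_{l=1}^kp_{t_l}\mathbf 1\{\chi(\omega)=\chi(\omega_{<l})\}\Big)=0. \tag{4}
$$
To see this, start from the empty sequence and append $\chi(\omega)$ to $\omega$ until $\chi(\omega)$ already occurs in $\omega$. The final sequence has $\chi(\omega_{<l})=t_l$ for all $l$, so its factor vanishes.

Multiply (4) by $\prod_\omega u_{\chi(\omega)}$, expand the product, and sum over $\chi$. Each term links some sequences to one proper prefix each, which defines a forest. The indicators force $\chi$ to be constant on each tree, and only the root contributes a factor $p_{\chi(\omega)}$. The term is therefore a constant times $Q_\lambda$, where $\lambda$ lists the tree sizes. Only the forest without edges has all trees of size one, and its coefficient is $1$. This gives (2) with $m=|\mathcal T|$. ∎

### A.2 Proof of Corollary 1

In part 2, induction on $t$ shows that the subset sums of $k_1,\dots,k_t$ are all the integers from $0$ to $k_1+\dots+k_t$. Proposition 1 then gives $m(p)=1+\sum_tk_t$, and Theorem 1 applies. The even roll-out is the case $k_t=1$.

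For any schedule, adding the waves in increasing order gives $T+1$ distinct subset sums, as does adding them in decreasing order. If $|\mathcal S(p)|=T+1$, the two lists coincide, so the smallest and largest waves are equal. This completes part 1. Part 3 follows from $d+2\le m(p)\le e\,T!$ and Stirling's formula. ∎

## Appendix B. Proof of the Lemmas in Section 4

Power series in $\partial=(\partial_1,\dots,\partial_T)$ act on polynomials. Put
$$
\Lambda_b=p_0+\sum_{t=1}^Tp_te^{b\partial_t}=1+\sum_{r\ge1}\frac{b^r}{r!}Q_r(\partial).
$$
Taylor's formula and the independence of the $V_j$ give
$$
\mathbb E\,g(X(a)+cp)=\big(e^{cQ_1(\partial)}\Lambda_{a_1}\cdots\Lambda_{a_d}\,g\big)(0). \tag{5}
$$

### B.1 Proof of Lemma 1

The pairing $(f,g)\mapsto(f(\partial)g)(0)$ is nondegenerate on forms of degree $k$, and it vanishes between forms of different degrees. Since $k<m(p)$, the form $Q_1^k$ lies outside the span of the other $Q_\lambda$ of degree $k$. So some form $g_k$ pairs to $1$ with $Q_1^k$ and to $0$ with every other $Q_\lambda$. Expanding (5) in products of the $Q_r$ leaves only the coefficient of $Q_1^k$. That coefficient is $[x^k]\,e^{cx}\prod_j(1+a_jx)$.

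For (3), note that a form $f$ of degree $k$ pairs with $(u\cdot y)^k/k!$ to give $f(u)$. Hence $Q_\lambda$, for $\lambda\vdash k$, pairs with (3) to give the $k$th divided difference of $s^{\ell(\lambda)}$ at $s_0,\dots,s_k$. This is $1$ if $\ell(\lambda)=k$ and $0$ otherwise. ∎

### B.2 Proof of Lemma 2

Let $c=\Psi'(0)-\Phi'(0)$, and let $\rho$ be the maximum in the statement. We have
$$
e^{cx}\Phi-\Psi=e^{\Psi'(0)x}\big(e^{-\Phi'(0)x}\Phi-e^{-\Psi'(0)x}\Psi\big).
$$
So the coefficients of $e^{cx}\Phi-\Psi$ up to order $d+1$ are at most $e\rho$ in absolute value. Exchanging $\Phi$ and $\Psi$ preserves $|c|$ and $\rho$, and we use this symmetry twice.

First arrange that $n=\deg\Phi\ge\deg\Psi$. For $|c|\le1$, the coefficient of $x^{n+1}$ has absolute value at least $\kappa|c|-c^2$. Therefore
$$
|c|\le\kappa/2\quad\Longrightarrow\quad|c|\le2e\rho/\kappa . \tag{6}
$$
Next arrange that $c\ge0$. Since $\Phi$ has nonnegative coefficients and $\deg\Psi\le d$, the coefficient of $x^{d+1}$ is at least $c^{d+1}/(d+1)!$. Therefore
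$$
|c|^{d+1}\le e\,(d+1)!\,\rho . \tag{7}
$$
Use (6) when $|c|\le\kappa/2$, and (7) otherwise. ∎

### B.3 Proof of Lemma 3

For a vector $u$, write $\langle u\rangle=\sum_tp_tu_t$. For vectors $u^{(0)},\dots,u^{(d)}$, let $u^B$ be the coordinatewise product of the $u^{(j)}$ with $j\in B$.

Suppose $m(p)=d+1$. Substitute $u=\sum_jz_ju^{(j)}$ in (2) and extract the coefficient of $z_0\cdots z_d$. This gives
$$
\prod_{j=0}^d\langle u^{(j)}\rangle=\sum_\pi c_\pi\prod_{B\in\pi}\langle u^B\rangle, \tag{8}
$$
where $\pi$ ranges over partitions of $\{0,\dots,d\}$ into at most $d$ blocks. As a polynomial identity, (8) holds in any commutative real algebra.

Take $u^{(0)}_t=\partial_t$, and $u^{(j)}_t=e^{a_j\partial_t}-1$ for $j\ge1$. By (5),
$$
F_{p\cdot\nabla g}(a)=\Big(\langle u^{(0)}\rangle\prod_{j=1}^d\big(1+\langle u^{(j)}\rangle\big)\,g\Big)(0).
$$
Expand the product. Exactly one term has $d+1$ factors. If $K\le d$, this term annihilates $g$; otherwise we rewrite it by (8). In both cases we are left with a linear combination of products $\langle u^{B_1}\rangle\cdots\langle u^{B_k}\rangle$. Here $k\le d$, the sets $B_l$ are disjoint and nonempty, and $0\in B_1$. The coefficients do not depend on $a$ or $g$.

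Write $a_S=\sum_{j\in S}a_j$ and $\dot\Lambda_b=\frac{d}{db}\Lambda_b$. Expanding the exponentials gives
$$
\langle u^{B_1}\rangle=\sum_{S\subseteq B_1\setminus\{0\}}(-1)^{|B_1|-1-|S|}\dot\Lambda_{a_S},\qquad
\langle u^{B_l}\rangle=\sum_{S\subseteq B_l}(-1)^{|B_l|-|S|}\Lambda_{a_S}\quad(l\ge2).
$$
Since $\Lambda_0=1$, it follows that $F_{p\cdot\nabla g}(a)$ is a linear combination of values
$$
\frac{\partial F_g}{\partial a_1}(b),\qquad b=(a_{S_1},\dots,a_{S_k},0,\dots,0).
$$
The absolute values of the coefficients have a sum bounded in terms of $(p,d)$. The sets $S_l$ are disjoint, so $b\in\Delta$ whenever $a\in\Delta$.

Markov's inequality states that a polynomial $f$ of degree at most $K$ satisfies $\max_{[0,1]}|f'|\le2K^2\max_{[0,1]}|f|$. The polynomial $F_g$ has degree at most $K$. Restricting it to the segment from $b$ to any $v\in\Delta$ gives
$$
|(v-b)\cdot\nabla F_g(b)|\le2K^2\|F_g\|_\Delta .
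$$
Take $v=(1,0,\dots,0)$ and $v=0$, and subtract. This yields $|\partial F_g/\partial a_1(b)|\le4K^2\|F_g\|_\Delta$. ∎

### B.4 Proof of Lemma 4

Let $\mathcal F=\{F_g:\deg g\le K\}$, and write $g_c=g(\cdot+cp)$. Taylor's formula and repeated use of Lemma 3 give
$$
\|F_{g_c}-F_g\|_\Delta\le(e^{1/10}-1)\|F_g\|_\Delta\le\tfrac18\|F_g\|_\Delta .
$$
In particular, $F_g\mapsto F_{g_c}-F_g$ is a well-defined linear map on $\mathcal F$.

Since $\mathcal F$ is finite-dimensional, there is a finite set $\Omega\subset\Delta$ containing $a^*$ with $\|F\|_\Delta\le2\max_\Omega|F|$ for all $F\in\mathcal F$. For each $a\in\Omega$, the functional $F_g\mapsto F_{g_c}(a)-F_g(a)$ has norm at most $1/4$ with respect to $\max_\Omega|\cdot|$. By the Hahn–Banach theorem, there is a matrix $\Gamma$ indexed by $\Omega$ such that
$$
F_{g_c}(a)-F_g(a)=\sum_{b\in\Omega}\Gamma(a,b)F_g(b),\qquad\sum_{b\in\Omega}|\Gamma(a,b)|\le\tfrac14 . \tag{9}
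$$
Taking $g=1$ shows that its rows sum to zero.

Treat measures on $\Omega$ as row vectors. Let $\nu_*$ be the point mass at $a^*$, and let $|\Gamma|$ be the entrywise absolute value of $\Gamma$. Define
$$
\nu=z^{-1}\sum_{n\ge0}\nu_*|\Gamma|^n,\qquad\nu'=\nu+\nu\Gamma,
$$
where $z\in[1,4/3]$ gives $\nu$ total mass one. Then $\nu'$ also has total mass one. Moreover $\nu\ge\nu_*/z$ and $\nu'\ge\nu-\nu|\Gamma|=\nu_*/z$. So both are probability measures with mass at least $3/4$ at $a^*$. Integrating (9) against $\nu$ gives $\int F_{g_c}\,d\nu=\int F_g\,d\nu'$. ∎

## Appendix C. Proof of Theorem 1

### C.1 Holdout Averages

Let $a_i\in\mathbb R^d$ list the nonzero entries of row $i$ of $A$, padded with zeros. For $f:\mathbb R^T\to\mathbb R$, put $\|f\|_*^2=\sup_{\|y\|_1\le1}\mathbb E f(y+\xi)^2$.

**Lemma 5.** *With $C$ independent of $f$,*
$$
\Big\|\frac1{n_0}\sum_{i\in H}f(X_i+\xi_i)-\frac1N\sum_i\mathbb Ef(X(a_i)+\xi)\Big\|_{L^2}\le\frac{C\|f\|_*}{\sqrt N}.
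$$

*Proof.* Normalize $\|f\|_*=1$. Let $U_i=\mathbf 1\{W_i=0\}f(X_i+\xi_i)$ and $\bar U_i=\mathbb E[U_i\mid W]$. Given $W$, the $U_i$ are independent with variance at most one. Also $|\bar U_i|\le1$, and $\bar U_i$ depends only on the groups of the units in $\mathcal N_i=\{i\}\cup\{j:A_{ij}\ne0\}$.

The joint law of the groups of any $2d+2$ distinct units is within $C/N$, in total variation, of independent draws from $(p_0,\dots,p_T)$. Hence
$$
\mathbb E\bar U_i=p_0\,\mathbb Ef(X(a_i)+\xi)+O(1/N),
$$
and $\operatorname{Cov}(\bar U_i,\bar U_{i'})=O(1/N)$ whenever $\mathcal N_i\cap\mathcal N_{i'}=\emptyset$. There are at most $\sum_j(1+o_j)^2\le2(1+L)N$ other pairs. Thus $\operatorname{Var}(\sum_iU_i)\le CN$. Divide by $n_0=Np_0+O(1)$. ∎

Applying Lemma 5 to the coordinate functions shows that
$$
\zeta:=\bar D-\delta-\eta p\qquad\text{satisfies}\qquad\mathbb E\|\zeta\|^2\le C/N . \tag{10}
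$$
Next put $w_j=\tau_j+\sum_iA_{ij}$, so that $|w_j|\le1+o_j$. Then
$$
\frac1N\sum_{i,t}D_{it}=\sum_t\delta_t+\frac1N\sum_jw_jZ_j^T+\frac1N\sum_i(\epsilon_{i,T}-\epsilon_{i,0}).
$$
The middle term has mean $(1-n_0/N)\,\mathrm{TTE}$ and variance at most $C\sum_jw_j^2/N^2\le C/N$. Together with (10), this gives $\mathbb E|\hat\tau-(\mathrm{TTE}-\eta)|\le C/\sqrt N$. For both upper bounds, it remains to estimate $\eta$.

### C.2 The Case $d\le m(p)-2$

**Upper bound.** For $i\in H$ we have $D_i-\bar D=X_i+\xi_i-\eta p-\zeta$. Expanding in $\zeta$ gives a finite sum over multi-indices:
$$
\hat b_k=\sum_\beta\frac{(-\zeta)^\beta}{\beta!}\cdot\frac1{n_0}\sum_{i\in H}(\partial^\beta\tilde g_k)(X_i+\xi_i-\eta p).
$$
By Lemmas 1 and 5, the term $\beta=0$ is within $C/\sqrt N$ of $b_k(\Phi_A)$ in $L^2$. The other averages have bounded $L^2$ norms. Cauchy–Schwarz and (10) give
$$
\mathbb E\Big[\max_{k\le d+1}|\hat b_k-b_k(\Phi_A)|\,\mathbf 1\{\|\zeta\|\le1\}\Big]\le C/\sqrt N . \tag{11}
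$$
By the choice of $\hat\Phi$, we have $\max_k|b_k(\hat\Phi)-b_k(\Phi_A)|\le2\max_k|\hat b_k-b_k(\Phi_A)|$. Also $|\hat\eta-\eta|\le1$ and $\mathbb P(\|\zeta\|>1)\le C/N$. Lemma 2 now gives $\mathbb E|\hat\eta-\eta|\le C/\sqrt N$.

**Lower bound.** Set $\alpha,\gamma,A$ to zero, and compare $\tau_i\equiv0$ with $\tau_i\equiv\sigma/\sqrt{NT}$. The Kullback–Leibler divergence is at most $1/2$. Le Cam's two-point bound gives a risk of order at least $N^{-1/2}$.

### C.3 The Case $d\ge m(p)-1$: Upper Bound

We use only the first increment. Let $K=\lfloor\log N/(4\log\log N)\rfloor$. Put $\psi(y)=\mathrm{Ch}_K(1-y)^2$, where $\mathrm{Ch}_K$ is the Chebyshev polynomial of degree $K$. Then $\psi\ge0$ everywhere, $\psi\le1$ on $[0,1]$, and $\psi(-y)\ge1+K^2y$ for $y\ge0$.

Let $\hat\delta$ be the largest $v\in[\bar D_1-2,\bar D_1+1]$ satisfying
$$
\frac1{n_0}\sum_{i\in H}\tilde\psi(D_{i1}-v)\le2,
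$$
with $\hat\delta=\bar D_1$ if there is none. Set $\hat\eta=(\bar D_1-\hat\delta)/p_1$, which is bounded. To analyze it, define
$$
G(y)=\frac1N\sum_i\mathbb E\,\psi\big(X(a_i)_1-y\big),\qquad
\hat G(y)=\frac1{n_0}\sum_{i\in H}\tilde\psi(D_{i1}-\delta_1-y).
$$
The first coordinate $X(a_i)_1$ lies in $[0,1]$ and equals zero with probability at least $p_0^d$. So $G(0)\le1$, while $G(y)>3$ for $y\ge y_0:=3/(p_0^dK^2)$.

For $|y|\le3$, the Chebyshev recurrence bounds the coefficients of $x\mapsto\psi(x-y)$ by $C^K$. For the monomial $f(x)=x^r$ with $r\le2K$, Gaussian moment bounds give $\|\tilde f\|_*\le(CK)^K$. Applying Lemma 5 to these $2K+1$ polynomials gives
$$
\mathbb E\sup_{|y|\le3}|\hat G(y)-G(y)|^2\le\frac{(CK)^{2K}}N\le N^{-1/2+o(1)} .
$$
With probability at least $1-N^{-1/2+o(1)}$, this supremum and $|\zeta_1|$ are both at most one. On that event the search interval contains $\delta_1$, and $\delta_1\le\hat\delta\le\delta_1+y_0$. Hence $|\hat\eta-\eta|\le(|\zeta_1|+y_0)/p_1$ there. It follows that $\mathbb E|\hat\eta-\eta|\le C/K^2$.

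### C.4 The Case $d\ge m(p)-1$: Lower Bound

Decreasing $d$ shrinks the parameter class and preserves the conditions on $L$ and $\kappa$. So we may assume $d=m(p)-1$. Take $K=\lceil5\log N/\log\log N\rceil$, and let $c,\nu,\nu'$ be as in Lemma 4.

**Two priors.** Both priors set $\alpha=0$ and $\gamma_0=0$. The first sets $\delta=cp$ and draws weights $a_i\sim\nu$ independently. The second sets $\delta=0$ and draws $a_i\sim\nu'$. In both, draw indices $J_{i1},\dots,J_{id}$ independently and uniformly from $[N]$, and put
$$
A_{ij}=\sum_la_{il}\mathbf 1\{J_{il}=j\}\quad(j\ne i),\qquad\tau_i=\sum_la_{il}\mathbf 1\{J_{il}=i\}.
$$

Part 1 of Assumption 2 always holds. Since $\mathbb E\,o_j^2\le d+d^2\le2d^2$, part 2 fails with probability at most $1/20$. With probability $1-o(1)$, at least half of the units have weights $a^*$ and $d$ distinct neighbors other than themselves. Part 3 then holds, because $[x^d]\Phi_A\ge d^{-d}/2$.

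The TTE equals $N^{-1}\sum_i\|a_i\|_1$. It lies within $c/4$ of its prior mean with probability $1-o(1)$. Lemma 4 with $g(y)=y_1$ shows that the two prior means differ by exactly $c$.

**The data distributions.** Given $W$, the variables $W_{J_{il}}$ are i.i.d. with law $(n_t/N)_{t=0}^T$. This law does not depend on $W$. Replacing it by $(p_t)_{t=0}^T$ costs $O(N^{-2})$ in Kullback–Leibler divergence per draw, and hence $O(N^{-1/2})$ in total variation overall.

After this replacement, the outcome vectors of the units are i.i.d. and independent of $W$. Each has the form $\theta+\epsilon$, where $\theta_0=0$ and $\theta_1,\dots,\theta_T\in[0,2]$ are the partial sums of $\delta+X(a)$. By Lemma 4, the two laws $\mu,\mu'$ of $\theta$ have the same moments up to order $K$.

Let $f,f'$ be the corresponding outcome densities, and let $\varphi$ be the density of $\epsilon$. Cauchy–Schwarz gives
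$$
\Big(\int|f-f'|\Big)^2\le\int\frac{(f-f')^2}{\varphi}
=\iint e^{\theta\cdot\theta'/\sigma^2}\,d(\mu-\mu')(\theta)\,d(\mu-\mu')(\theta')
\le4\sum_{k>K}\frac{(4T/\sigma^2)^k}{k!}.
$$
The last expression is $N^{-5+o(1)}$. Taking square roots and summing over the $N$ units shows that the two data distributions are at total variation distance $o(1)$.

**Conclusion.** Take any estimator, and let $R$ be its maximum risk. Test between the priors by choosing the one whose mean TTE is closer to the estimate. Under either prior, the error probability is at most $1/20+o(1)+4R/c$. The two error probabilities sum to at least $1-o(1)$. For large $N$, therefore,
$$
R\ge\frac c{10}\asymp\Big(\frac{\log\log N}{\log N}\Big)^2 .\qquad∎
$$

## Appendix D. Proof of the Extensions

### D.1 Proof of Proposition 2

**Part 1.** Define $\mathcal P$ with $\kappa=0$. Inequality (7) still holds. Combining it with (11) and Jensen's inequality gives the rate $N^{-1/(2d+2)}$. Section C.3 does not use $\kappa$, and the lower bound persists because the class has grown.

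**Part 2.** Allow the coefficients in $\mathcal P$ to lie in $[-1,1]$, with leading coefficient at least $\kappa$ in absolute value. Use the moments $k\le2d+1$, which Lemma 1 provides. Only Lemma 2 needs a new argument, and (6) is unchanged.

By compactness of the set of pairs with $|c|\ge\kappa/2$, it suffices to show that $\rho=0$ forces $c=0$. If $\rho=0$, then $e^{cx}\Phi-\Psi=O(x^{2d+2})$. Differentiating $d+1$ times gives
$$
\Big(c+\frac d{dx}\Big)^{d+1}\Phi=O(x^{d+1}).
$$
The left side is a polynomial of degree at most $d$, so it is zero. Its coefficient of $x^{\deg\Phi}$ is $c^{d+1}$ times the leading coefficient of $\Phi$. Hence $c=0$.

**Part 3.** On polynomials of degree at most $d+1$, the map $g\mapsto\mathbb E\,g(\cdot+\xi)$ is the identity plus a map that lowers degree. Define $\tilde g$ by its inverse. The coefficients of $\tilde g$ are polynomials in the noise cumulants of orders $2,\dots,d+1$. With this definition, the upper bound in Sections C.1 and C.2 uses only $2d+2$ noise moments.

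Label the baseline periods $-2,-1,0$. For $k\ge2$, the $k$th noise cumulant equals the joint cumulant of $k-1$ copies of $Y_i^0-Y_i^{-1}$ and one copy of $Y_i^0-Y_i^{-2}$. These pairs are i.i.d. across units, so their sample cumulants have error $O_P(N^{-1/2})$. Substituting them changes each $\hat b_k$ by $O_P(N^{-1/2})$, and Lemma 2 completes the proof. ∎

### D.2 Proof of Proposition 3

Apply Lemma 4 with $K=T\le d$, so that $c$ does not depend on $N$. Use the priors of Section C.4 with the given $d$. Conditional on its mean vector $\theta$, a unit has outcome vector $y\in\{-2,2\}^{T+1}$ with probability
$$
\prod_{t=0}^T\frac{1+y_t\theta_t/4}{2}.
$$
Since $\theta_0=0$, this is a polynomial of degree at most $T$ in $\delta+X(a)$. Its expectation is therefore the same under both priors. The two data distributions differ only by the $O(N^{-1/2})$ rounding error from Section C.4, and the testing argument there gives $R\ge c/10$. ∎
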